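# How far can the functional median be improved at a Gaussian model?

Claude

*Autonomous unpublished manuscript*

SUMMARY

We determine the smallest gross-error sensitivity of a translation-equivariant, asymptotically linear estimator of the mean of a Gaussian process with finitely many components, in any separable Banach space. In $L^2$, the sensitivity of the functional median exceeds this minimum by at most an explicit factor, numerically 1.175, and the factor is sharp. The efficiency of the median in its worst direction, however, can be arbitrarily small. We construct an estimator with the same sensitivity whose efficiency is at least $2/\pi$ in every direction, and show that no larger constant holds for all such models. For other norms there is a dichotomy: confining the estimator to the affine span of the curves costs either a bounded factor in sensitivity or, in the worst $p$-component models, an explicit factor asymptotic to $(2p/\pi)^{1/2}$.

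*Some key words:* Asymptotic efficiency; Gross-error sensitivity; Influence function; $K$-convexity; Spatial median.

## 1. INTRODUCTION

The spatial median is a standard robust estimator of the centre of a sample of curves. Gervini (2008) showed that it is a weighted average of the curves with breakdown point $1/2$. For a process in $L^2(T)$ with $p$ principal components, where $T$ is a compact interval, he also computed its gross-error sensitivity and its efficiency for the least favourable linear functional.

Both quantities depend on all the eigenvalues, and the formulas do not say whether another estimator could do much better. For the efficiency there is reason to think so, since it deteriorates as the eigenvalues separate (Brown, 1983; Magyar & Tyler, 2011). The usual multivariate remedy is to standardize the data, as in Hettmansperger & Randles (2002). That remedy is poorly suited to curves. If $\lambda_1$ is the largest eigenvalue, it raises the sensitivity to at least $(p\lambda_1)^{1/2}$, however small the other eigenvalues are.

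Several lower bounds on sensitivity are known. The univariate median is optimal at the Normal model (Hampel, 1974), and Rieder (1994, Ch. 5) gives a duality formula for the minimum in Euclidean norm. He & Simpson (1993) showed that the sensitivity of locally linear estimators must grow with the dimension. Iverson et al. (2026) bound, up to constants, the finite-sample sensitivity of accurate estimators of a Gaussian mean in Euclidean norm. As far as we know, none of this work compares the median with the optimum uniformly over the eigenvalues, or identifies the norms in which weighted averages are adequate.

In this article we answer these questions for Gaussian models with finitely many components. In § 2 we extend the duality formula to Banach spaces. The main results are the sharp comparisons in §§ 3 and 4, which show that the sensitivity of the median can be improved only slightly, whereas its efficiency can be improved by an unbounded factor at no cost in sensitivity. In § 5 we show that weighted averages can be far from optimal in norms such as the supremum norm. Proofs are in the Appendix.

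## 2. THE SMALLEST GROSS-ERROR SENSITIVITY

Let $B$ be a real separable Banach space with norm $\|\cdot\|$, and let $B^*$ be its dual, with norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm. The central model $P_0$ is the distribution of

$$X=\mu+\sum_{k=1}^p Z_kx_k,\qquad Z=(Z_1,\dots,Z_p)^{\rm T}\sim N(0,I),\tag{1}$$

where $x_1,\dots,x_p\in B$ are linearly independent.

Put $P_{\varepsilon,z}=(1-\varepsilon)P_0+\varepsilon\delta_z$. The influence function and gross-error sensitivity of a location functional $\Theta$ are

$${\rm IF}_\Theta(z)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\{\Theta(P_{\varepsilon,z})-\Theta(P_0)\},\qquad \gamma^*_\Theta=\sup_{z\in B}\|{\rm IF}_\Theta(z)\|.$$

Let $P_n$ be the empirical measure of a sample $X_1,\dots,X_n$ from $P_0$. We call $\Theta$ *regular* if it is translation equivariant and, for every $f\in B^*$,

$$n^{1/2}\langle\Theta(P_n)-\mu,f\rangle=n^{-1/2}\sum_{i=1}^n\langle{\rm IF}_\Theta(X_i),f\rangle+o_P(1),\tag{2}$$

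where the summands have mean zero and finite variance. Following Gervini (2008), its efficiency relative to the sample mean is

$${\rm ARE}(\Theta)=\inf_f\frac{{\rm var}\langle X,f\rangle}{{\rm var}\langle{\rm IF}_\Theta(X),f\rangle},$$

the infimum being over those $f$ for which the denominator is positive.

Let $\Psi_B$ be the set of bounded measurable maps $\psi:\mathbb R^p\to B$ such that

$$E\{Z_k\psi(Z)\}=x_k,\qquad k=1,\dots,p,\tag{3}$$

and define $\gamma_B=\inf_{\psi\in\Psi_B}\sup_z\|\psi(z)\|$.

THEOREM 1. *Under model* (1),

$$\gamma_B=\sup\frac{\sum_k\langle x_k,y_k\rangle}{E\|\sum_kZ_ky_k\|_*},\tag{4}$$

*where the supremum is over $y_1,\dots,y_p\in B^*$, not all zero. Moreover, the following hold.*

(i) *Every regular functional has $\gamma^*_\Theta\ge\gamma_B$.*

(ii) *For every $n$, every translation-equivariant, permutation-invariant estimator with $E\|\hat\mu_n\|^2<\infty$ satisfies*

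$$\operatorname*{ess\,sup}_x\|E(\hat\mu_n\mid X_1=\mu+x)-E(\hat\mu_n\mid X_1=\mu-x)\|\ge2\gamma_B/n.$$

(iii) *For every $\eta>0$ there is a regular functional, depending on $x_1,\dots,x_p$, with breakdown point $1/2$ at $P_0$ and $\gamma^*_\Theta\le\gamma_B+\eta$.*

For Euclidean $B$, formula (4) is a case of Rieder's. In general its right-hand side is, up to a constant, the trace dual of the Gaussian norm used by Figiel & Tomczak-Jaegermann (1979). When both extrema are attained, $\psi(z)/\gamma_B$ is almost everywhere a subgradient of $\|\cdot\|_*$ at $\sum z_ky_k$. Thus the optimal score is that of a median taken in the dual norm, after a linear transformation of the data.

Part (i) does not cover functionals that fail (2), such as Tukey's median (Chen & Tyler, 2002). Part (ii) needs no such expansion, and shows that the same number bounds the effect of changing one curve in a finite sample.

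## 3. SENSITIVITY OF THE MEDIAN

In this section and the next, $B=L^2(T)$, $p\ge2$ and $x_k=\lambda_k^{1/2}\phi_k$, with $\{\phi_k\}$ orthonormal and $\lambda_1\ge\dots\ge\lambda_p>0$. The median $M(P)$ minimizes $\int(\|x-y\|-\|x\|)P(dx)$ over $y$.

Write $S=\sum\lambda_kZ_k^2$ and $h_k=E(S^{-1/2}-\lambda_kZ_k^2S^{-3/2})$. Theorems 5 and 6 of Gervini (2008) state that ${\rm IF}_M$ exists, that $\gamma_M^*=1/\min_kh_k$, and that $n^{1/2}\{M(P_n)-\mu\}$ is asymptotically Normal with covariance operator

$$\sum_{k=1}^p\lambda_kh_k^{-2}E(Z_k^2/S)\,\phi_k\otimes\phi_k .\tag{5}$$

Let $W\sim\chi^2_2$ be independent of $S$. Weighting the distribution of $Z$ by $Z_k^2$ turns $Z_k^2$ into a $\chi^2_3$ variable, so that

$$E\{Z_k^2g(S)\}=E\{g(S+\lambda_kW)\}\tag{6}$$

for $g\ge0$. Integration by parts gives $h_k=E(Z_k^2S^{-1/2})$. Therefore

$$h_k=E\{(S+\lambda_kW)^{-1/2}\},\qquad \gamma^*_M=1/h_1.\tag{7}$$

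For $\zeta\sim N(0,1)$, put $A(b)=E\{(1+b^2\zeta^2)^{1/2}\}$ and $H(a)=E\{\zeta^2(1+a^2\zeta^2)^{-1/2}\}$.

THEOREM 2. *The supremum of $\gamma_M^*/\gamma_{L^2}$ over all $p\ge2$ and all eigenvalues is*

$$\kappa=\sup_{a>0}\,\inf_{b>0}\frac{A(b)}{(1+ab)H(a)}<\infty.$$

*It is approached by models with $\lambda_2=\dots=\lambda_p$ and $p\to\infty$.*

In terms of modified Bessel functions, with $v=1/(4b^2)$,

$$A(b)=\frac{e^v\{K_1(v)+K_0(v)\}}{(8\pi)^{1/2}b},\qquad H(b)=\frac{e^v\{K_1(v)-K_0(v)\}}{(8\pi)^{1/2}b^3}.$$

Numerical evaluation gives $\kappa\approx1.175$, near $a=0.92$ and $b=1.46$; no proof below uses this value. Even with the covariance known, then, a regular functional can reduce the sensitivity of the median by at most about 15%. In the least favourable models, one component carries about 46% of the variance and the remainder is spread thinly.

## 4. EFFICIENCY AT THE SENSITIVITY OF THE MEDIAN

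For a positive random variable $Q$, let $e(Q)=\{E(Q^{-1/2})\}^2/E(Q^{-1})$. By (5)–(7), the efficiency of the median in the direction $\phi_k$ is $e(S+\lambda_kW)$. For eigenvalues $(1,1,s)$ and $k=3$ this tends to zero with $s$, because $1/\chi^2_2$ has infinite mean. Hence ${\rm ARE}(M)$ has no positive lower bound.

The loss comes from the large weights given to curves near the centre. By (7), the sensitivity is determined by the direction $\phi_1$. In directions with smaller eigenvalues there is therefore room to damp these weights.

Let $\Sigma\ne0$ be a nonnegative trace-class operator. Define $S$ and $h_1$ from its eigenvalues as in (7), and for $\lambda\ge0$ let

$$r(\lambda)=\inf\big[a>0:E\{(S+\lambda W+a)^{-1/2}\}\le h_1\big].$$

Thus $r(\lambda)=0$ for $\lambda\ge\lambda_1$, and

$$E[\{S+\lambda W+r(\lambda)\}^{-1/2}]=h_1,\qquad0\le\lambda\le\lambda_1.\tag{8}$$

With $R=r(\Sigma)$, put

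$$\psi_\Sigma(x)=h_1^{-1}(\|x\|^2I+R)^{-1/2}x,$$

and set $\psi_\Sigma(x)=0$ if $x=0$ or $\Sigma=0$. We propose the one-step functional

$$M^+(P)=M(P)+\int\psi_{\Sigma(P)}\{x-M(P)\}P(dx).$$

Here $\Sigma(P)$ is a translation-invariant functional whose values are nonnegative trace-class operators. We assume that $\Sigma(P_{\varepsilon,z})$, for each $z$ as $\varepsilon\to0$, and $\Sigma(P_n)$, in probability, converge in trace norm to the covariance operator of $P_0$.

THEOREM 3. *Under the Gaussian model of* § 3 *and this assumption on $\Sigma(P)$, the following hold.*

(i) *The functional $M^+$ is regular and $\gamma^*_{M^+}=\gamma^*_M$.*

(ii) *For every linear functional, the asymptotic variance under $M^+$ is at most that under $M$. It is strictly smaller in each direction $\phi_k$ with $\lambda_k<\lambda_1$.*

(iii) ${\rm ARE}(M^+)=e(S+\lambda_1W)\ge2/\pi$.

(iv) *For every $\eta>0$ there is a two-component model at which every regular $\Theta$ with $\gamma_\Theta^*\le\gamma_M^*$ has ${\rm ARE}(\Theta)\le2/\pi+\eta$.*

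The median is thus dominated, at its own sensitivity, unless all $p$ eigenvalues are equal. For eigenvalues $(1,1,s)$ with $s\to0$, we have ${\rm ARE}(M)\to0$ while ${\rm ARE}(M^+)\to e(\chi_4^2)=\pi/4$. Separate medians of the component scores also have efficiency $2/\pi$. However, their sensitivity $(\pi\sum\lambda_k/2)^{1/2}$ can exceed $\gamma_M^*$, and they do not satisfy (ii).

Jensen's inequality gives $\|M^+(P)-M(P)\|\le\{3\,{\rm tr}\,\Sigma(P)\}^{1/2}$. The breakdown point therefore remains $1/2$ if this trace stays bounded under each contamination fraction below $1/2$.

All these requirements can be met without knowing $p$ or the covariance. Take the ordinary covariance operator, or zero if it does not exist, and scale it down if necessary so that its trace is at most 13 times the median of $\|X-M(P)\|^2$. The cap is inactive at Gaussian models, because Chernoff's bound gives ${\rm pr}(S\le\sum\lambda_k/12)\le(e/12)^{1/2}<1/2$. This choice only establishes existence; a robust covariance estimator would be preferable in practice.

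## 5. WEIGHTED AVERAGES IN OTHER NORMS

Return to a general $B$, and let $F$ be the span of $x_1,\dots,x_p$ with the norm of $B$. A weighted average of the curves lies in $\mu+F$. If it is regular, (2) forces ${\rm IF}_\Theta(X)\in F$ almost surely, and so does the condition ${\rm ARE}(\Theta)>0$. By the proof of Theorem 1, the infimum of the sensitivity over regular functionals with $\Theta(P_n)\in\mu+F$ is $\gamma_F$. The price of the restriction is therefore $\gamma_F/\gamma_B$. In a Hilbert space this ratio is one, since $\psi$ can be projected on $F$.

Define

$$\sigma_w^2=\sup_{\|f\|_*\le1}{\rm var}\langle X,f\rangle,\qquad\sigma_s^2=E\|X-\mu\|^2,\qquad\rho_p=\frac{(2/\pi)^{1/2}p}{E|Z|}.$$

The number $\rho_p\sim(2p/\pi)^{1/2}$ is the projection constant of $p$-dimensional Euclidean space (Grünbaum, 1960; Rutovitz, 1965). We say that $B$ *contains* $\ell_1^N$*'s* if, for all $N$ and $\eta>0$, it has a subspace that is $(1+\eta)$-isomorphic to $\ell_1^N$. The spaces $C(T)$ and $L^1(T)$ do, and $L^q(T)$ with $1<q<\infty$ does not.

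THEOREM 4. (i) *Under model* (1),

$$(\pi/2)^{1/2}\sigma_w\le\gamma_B\le\gamma_F\le\min\{(\pi/2)^{1/2}\sigma_s,\ \rho_p\gamma_B\}.$$

(ii) *If $B$ does not contain $\ell_1^N$'s, there is a constant $K$, depending only on $B$, such that $\gamma_B\ge\sigma_s/K$ for all models* (1). *In particular, $\gamma_F/\gamma_B\le(\pi/2)^{1/2}K$.*

(iii) *If $B$ contains $\ell_1^N$'s, then for every $p$ the supremum of $\gamma_F/\gamma_B$ over $p$-component models* (1) *equals $\rho_p$.*

There is no intermediate behaviour. The worst-case price is either bounded in $p$, or as large as it can be in any Banach space for every $p$. Part (ii) is a direct consequence of Pisier's (1982) theorem on $K$-convexity, and part (iii) adapts the standard example showing that $L^1$ is not $K$-convex.

For the most familiar norms, $\gamma_B$ can be related to the pointwise standard deviation $\sigma(t)=\{\sum x_k(t)^2\}^{1/2}$.

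THEOREM 5. *Under model* (1) *in $C(T)$, we have $\gamma_{C(T)}=(\pi/2)^{1/2}\max_t\sigma(t)$. Under model* (1) *in $L^q(T)$, with $1<q<\infty$ and $1/q+1/q'=1$,*

$$(E|\zeta|^{q'})^{-1/q'}\|\sigma\|_q\le\gamma_{L^q}\le(\pi/2)^{1/2}\|\sigma\|_q,$$

*and neither constant can be improved.*

The upper bounds correspond to the pointwise median, studied by Chakraborty & Chaudhuri (2014), whose influence function is $(\pi/2)^{1/2}\sigma(t)\,{\rm sign}\{z(t)-\mu(t)\}$. Its size is optimal in the supremum norm. In $L^2$ its worst ratio to the optimum is $(\pi/2)^{1/2}\approx1.253$, against $\kappa$ for the spatial median.

## APPENDIX

### *Technical details*

Throughout we take $\mu=0$ and write $uz=\sum z_kx_k$.

*Proof of Theorem* 1. Put $Y=\sum Z_ky_k$. If $\psi\in\Psi_B$, then

$$\sum\langle x_k,y_k\rangle=E\langle\psi(Z),Y\rangle\le\sup_z\|\psi(z)\|\;E\|Y\|_*,$$

so $\gamma_B$ is at least the supremum in (4).

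Conversely, let $\mathcal C\subset B^p$ consist of the vectors $(E\{Z_k\psi(Z)\})_{k\le p}$ with $\psi$ simple and $\|\psi\|\le1$. This set is convex and symmetric. Taking $\psi(z)=\sum{\rm sign}(z_k)v_k$ with $\sum\|v_k\|\le1$ shows that it is a neighbourhood of zero. Its support function at $(y_k)$ is $E\|Y\|_*$, as is seen by approximating $Y$ in mean by a simple function and nearly norming each of its values. By the Hahn–Banach theorem, the gauge of $\mathcal C$ at $(x_k)$ is the supremum in (4). This proves (4). Taking the odd part of $\psi$ preserves (3), so odd simple functions suffice in the definition of $\gamma_B$.

For (i), assume $\gamma^*_\Theta<\infty$ and let $\psi(z)={\rm IF}_\Theta(uz)$. Shift the model by $n^{-1/2}x_k$. By (2) and Le Cam's third lemma (van der Vaart, 1998, Ch. 6), the Normal limit of $n^{1/2}\langle\Theta(P_n),f\rangle$ then has mean $E\{Z_k\langle\psi(Z),f\rangle\}$. By equivariance this mean is $\langle x_k,f\rangle$. Hence $\psi\in\Psi_B$.

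For (ii), let $Z_{ik}$ be the scores of $X_i$. Equivariance gives

$$E\Big\{\hat\mu_n\exp\Big(t\sum_iZ_{ik}-nt^2/2\Big)\Big\}=E(\hat\mu_n)+tx_k.$$

Differentiation at $t=0$ yields $nE(Z_{1k}\hat\mu_n)=x_k$. The odd part of $z\mapsto nE(\hat\mu_n\mid X_1=uz)$ therefore satisfies (3), and the essential supremum of its norm is at least $\gamma_B$.

For (iii), choose an odd simple $\psi_0\in\Psi_B$ bounded by $\gamma_B+\eta/2$. For $0<\tau<1$ put

$$\psi(z)=\tau^{-1}E\,\psi_0\{\tau z+(1-\tau^2)^{1/2}Z\}.$$

Then $\psi$ is odd, satisfies (3), has bounded derivatives of all orders, and is bounded by $\gamma_B+\eta$ when $\tau$ is near one. Integration by parts in (3) gives $E\{D\psi(Z)\}=u$.

Let $w:B\to\mathbb R^p$ be a bounded linear map with $wu=I$. For $X\sim P$, let $m(P)$ be the coordinatewise median of $wX$. Let $N(P)$ be the atom of $X-uwX$ with mass greater than $1/2$ if there is one, and any translation-equivariant location of $X-uwX$ otherwise. The functional

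$$\Theta(P)=N(P)+um(P)+\int\psi\{wx-m(P)\}P(dx)$$

is translation equivariant. Under contamination of a fixed fraction $\varepsilon<1/2$, we have $N(P)=0$ and the other two terms are bounded. Also $m(P_{\varepsilon,z})=O(\varepsilon)$ and $m(P_n)=O_P(n^{-1/2})$. In a Taylor expansion in $m$, the term $um$ cancels to first order, giving

$$\Theta(P_{\varepsilon,z})=\varepsilon\psi(wz)+O(\varepsilon^2),\qquad\Theta(P_n)=n^{-1}\sum\psi(wX_i)+O_P(n^{-1}).\qquad\square$$

*Proof of Theorem* 2. Rescale so that $\sum_{k\ge2}\lambda_k=1$ and $\lambda_1=a^2$, and put $V=\sum_{k\ge2}\lambda_kZ_k^2$. Jensen's inequality in $V$ gives

$$h_1=E\{Z_1^2(a^2Z_1^2+V)^{-1/2}\}\ge H(a).$$

In (4), take $y_1=b\phi_1$ and $y_k=x_k$ for $k\ge2$. Jensen's inequality, now for a concave function, gives

$$\gamma_{L^2}\ge\frac{1+ab}{E\{(b^2Z_1^2+V)^{1/2}\}}\ge\frac{1+ab}{A(b)}.$$

Hence $\gamma_M^*/\gamma_{L^2}\le\kappa$.

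To see that $\kappa$ is finite, note that $H(a)=E\{(1+a^2\chi_3^2)^{-1/2}\}\ge(1+3a^2)^{-1/2}$. The choices $b=a$ and $b\to\infty$ show that $\sup_b(1+ab)^2/A(b)^2\ge\max(1+a^2,\pi a^2/2)$. Thus $\kappa^2\le1+4/\pi$.

For sharpness, fix $a$ and let $\lambda_2=\dots=\lambda_p=1/(p-1)$, with $p\to\infty$. Then $V\to1$ in mean. The integrand defining $h_1$ is at most $|Z_1|/a$, so $h_1\to H(a)$.

In (4) we may project the $y_k$ on $F$ and regard them as the columns of a $p\times p$ matrix $y$. The numerator ${\rm tr}\{{\rm diag}(\lambda_k^{1/2})y\}$ is linear in $y$ and the denominator $E|yZ|$ is convex. Both are invariant under conjugation by $O(1)\times O(p-1)$. Averaging over this group, we may take $y={\rm diag}\{b,t(p-1)^{-1/2}I\}$, so

$$\gamma_{L^2}=\max_{b,t\ge0,\ b^2+t^2=1}\frac{ab+t}{E\{(b^2Z_1^2+t^2V)^{1/2}\}}.$$

Replacing $V$ by 1 changes the denominator by at most $E|V^{1/2}-1|$, which tends to zero. Therefore $\gamma_{L^2}\to\sup_b(1+ab)/A(b)$, and the result follows on taking the supremum over $a$. $\square$

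*Proof of Theorem* 3(i). Let $\Sigma$ be the true covariance operator. We proceed in four steps.

*Step* 1. *Continuity in $\Sigma$.* Suppose that $\Sigma'\to\Sigma$ in trace norm, and mark the corresponding quantities with primes. The ordered eigenvalues converge in $\ell_1$, so $S'\to S$ in mean when both are built from the same Normal variables. Domination by a multiple of $W^{-1/2}$ gives $h_1'\to h_1$.

For $a>0$, the quantity $E\{(S+\lambda W+a)^{-1/2}\}$ is continuous in $(\Sigma,\lambda)$ and strictly decreasing in $a$. It follows that $r$ is continuous and that $r'\to r$ pointwise. These functions are monotone and vanish beyond the largest eigenvalue, so the convergence is uniform. Hence $R'\to R$ in operator norm.

*Step* 2. *Linearization.* Put $s_R(x)=(\|x\|^2I+R)^{-1/2}x$, so that $\|s_R(x)\|\le1$. For $x\ne0$,

$$Ds_R(x)m=(\|x\|^2I+R)^{-1/2}m-\langle x,m\rangle(\|x\|^2I+R)^{-3/2}x.$$

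This derivative is jointly continuous in $(x,R)$ and has norm at most $2/\|x\|$. By sign symmetry, $E\{Ds_R(X)\}$ is diagonal. By integration by parts, (6) and (8), its entry for $\phi_k$ is

$$E[Z_k^2\{S+r(\lambda_k)\}^{-1/2}]=h_1.$$

On $F^\perp$ it is multiplication by $E[\{S+r(0)\}^{-1/2}]=h_1$. Thus $E\{Ds_R(X)\}=h_1I$.

Let $\omega_\delta(x)$ be the supremum of

$$\|s_{R'}(x-m)-s_{R'}(x)+Ds_R(x)m\|/\|m\|$$

over $0<\|m\|\le\delta$ and nonnegative $R'$ with $\|R'-R\|\le\delta$. Considering separately $\|m\|\le\|x\|/2$ and $\|m\|>\|x\|/2$ gives $\omega_\delta(x)\le6/\|x\|$. Also $\omega_\delta(x)\to0$ as $\delta\to0$, for $x\ne0$. Since $p\ge2$, dominated convergence gives

$$E\{\omega_\delta(X)\}\to0.\tag{A1}$$

*Step* 3. *Influence function.* Let $m=M(P_{\varepsilon,z})$, which is $O(\varepsilon)$, and let $\Sigma'=\Sigma(P_{\varepsilon,z})$. By symmetry, $E\{s_{R'}(X)\}=0$. For $z\ne0$, Steps 1 and 2 give

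$$M^+(P_{\varepsilon,z})=m+\frac{1-\varepsilon}{h_1'}\{-h_1m+o(\varepsilon)\}+\frac{\varepsilon}{h_1'}s_{R'}(z-m)=\varepsilon\psi_\Sigma(z)+o(\varepsilon).$$

For $z=0$, symmetry gives $M^+(P_{\varepsilon,0})=0$. Hence ${\rm IF}_{M^+}=\psi_\Sigma$. Its norm is at most $1/h_1=\gamma^*_M$, with equality at $z=\phi_1$.

*Step* 4. *Asymptotic linearity.* Now let $m=M(P_n)=O_P(n^{-1/2})$ and $\Sigma'=\Sigma(P_n)$. By (A1) and the law of large numbers,

$$n^{-1}\sum s_{R'}(X_i-m)=n^{-1}\sum s_{R'}(X_i)-h_1m+o_P(n^{-1/2}).\tag{A2}$$

To replace $R'$ by $R$ on the right, define

$$G_{nk}(t)=n^{-1/2}\sum_i\langle X_i,\phi_k\rangle(\|X_i\|^2+t^2)^{-1/2},\qquad 0\le t\le\|R\|^{1/2}+1.$$

With probability tending to one, $n^{-1/2}\sum_i s_{R'}(X_i)=\sum_kG_{nk}(R'^{1/2})\phi_k$. The summands of $G_{nk}$ are bounded, have mean zero, and change by at most $\min(1,|t-t'|/\|X_i\|)$ between $t$ and $t'$. Therefore

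$$E\{G_{nk}(t)-G_{nk}(t')\}^2\le|t-t'|^{3/2}E(S^{-3/4}),$$

and the last expectation is finite for $p\ge2$. By Kolmogorov's criterion (Billingsley, 1968, Theorem 12.3), $\{G_{nk}\}_n$ is tight in the supremum norm.

Polynomial approximation shows that $g(R'^{1/2})\to g(R^{1/2})$ as $R'\to R$, uniformly over any compact set of continuous functions $g$. Hence $\sum_i\{s_{R'}(X_i)-s_R(X_i)\}=o_P(n^{1/2})$. With (A2) this yields

$$M^+(P_n)=n^{-1}\sum\psi_\Sigma(X_i)+o_P(n^{-1/2}).\qquad\square$$

The efficiency comparisons rest on the following crossing argument.

LEMMA A1. *Let $Q$ and $Q'$ be positive random variables with finite inverse means and $E(Q^{-1/2})=E(Q'^{-1/2})$. Put $\ell(t)=\log\{E(e^{-tQ/2})/E(e^{-tQ'/2})\}$. If the derivative of $\ell$ changes sign at most once on $(0,\infty)$, and then from positive to negative, we have $e(Q)\ge e(Q')$.*

*Proof.* Let $\Delta(t)=E(e^{-tQ/2})-E(e^{-tQ'/2})$. Equality of the moments means that $\int_0^\infty t^{-1/2}\Delta(t)\,dt=0$. Since $\ell(0)=0$, there is a $t_0\in(0,\infty)$ such that $\Delta\ge0$ before $t_0$ and $\Delta\le0$ after it. Consequently

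$$2\{E(Q^{-1})-E(Q'^{-1})\}=\int_0^\infty\Delta(t)\,dt=\int_0^\infty\{1-(t_0/t)^{1/2}\}\Delta(t)\,dt\le0.\qquad\square$$

*Proof of Theorem* 3(ii)–(iv). The covariance operator of $\psi_\Sigma(X)$ is diagonal in $\{\phi_k\}$ and vanishes on $F^\perp$, as does (5). By (6) and (8), the efficiency of $M^+$ in the direction $\phi_k$ is $e(Q_k)$, where $Q_k=S+\lambda_kW+r(\lambda_k)$.

For nondegenerate $Q$ and $a>0$, put $m_j=E\{(Q+a)^{-j}\}$. Strict log-convexity of $j\mapsto m_j$ gives

$$\frac{d}{da}\log e(Q+a)=\frac{m_2}{m_1}-\frac{m_{3/2}}{m_{1/2}}>0.$$

Since $r(\lambda_k)>0$ when $\lambda_k<\lambda_1$, this proves (ii).

For (iii), first apply Lemma A1 to $Q_k$ and $Q_1$, whose moments of order $-1/2$ agree by (8). Here

$$\frac{d\ell}{dt}=\frac{\lambda_1-\lambda_k}{(1+\lambda_1t)(1+\lambda_kt)}-\frac{r(\lambda_k)}2$$

is nonincreasing. Hence $e(Q_k)\ge e(Q_1)$, and ${\rm ARE}(M^+)=e(Q_1)$.

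Next compare $Q_1$ with $\theta\chi^2_3$, choosing $\theta$ to match the moments of order $-1/2$. Since $Q_1\ge\lambda_1(Z_1^2+W)$, we have $\theta\ge\lambda_1$. For this pair,

$$2(1+\theta t)\frac{d\ell}{dt}=3\theta-3\lambda_1\frac{1+\theta t}{1+\lambda_1t}-\sum_{k\ge2}\lambda_k\frac{1+\theta t}{1+\lambda_kt},$$

which is nonincreasing because $\theta\ge\lambda_k$ for all $k$. Lemma A1 gives $e(Q_1)\ge e(\chi^2_3)=2/\pi$.

For (iv), take eigenvalues $(1,s)$ and let $s\to0$. By (7), $\gamma^*_M\to(\pi/2)^{1/2}$. Let $\Theta$ be regular with $\gamma^*_\Theta\le\gamma_M^*$, and put $J=\langle{\rm IF}_\Theta(X),\phi_1\rangle$. Then $|J|\le\gamma_M^*$, and the proof of Theorem 1(i) gives $E(Z_1J)=1$. Thus

$$0\le E\{|Z_1|(\gamma_M^*-|J|)\}\le(2/\pi)^{1/2}\gamma^*_M-1\to0.$$

It follows that $|J|\to(\pi/2)^{1/2}$ in probability, and hence $E(J^2)\to\pi/2$, uniformly in $\Theta$. $\square$

*Proof of Theorem* 4. For (i), taking $y_k=\langle x_k,f\rangle f$ in (4) gives $\gamma_B\ge(\pi/2)^{1/2}\sigma_w$. Also $\gamma_B\le\gamma_F$, because $\Psi_F\subset\Psi_B$. The map $\psi(z)=(p/E|Z|)\,uz/|z|$ belongs to $\Psi_F$, and $u$ has norm $\sigma_w$. Therefore

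$$\gamma_F\le p\sigma_w/E|Z|\le\rho_p\gamma_B.$$

Latała & Oleszkiewicz (1999) proved that $(E\|Y\|^2)^{1/2}\le(\pi/2)^{1/2}E\|Y\|$ for every centred Gaussian vector in a separable Banach space. For $Y=\sum Z_ky_k$ in $F^*$, this gives

$$\sum\langle x_k,y_k\rangle=E\langle X,Y\rangle\le\sigma_s(\pi/2)^{1/2}E\|Y\|_*.$$

Formula (4), applied in $F$, completes the proof of (i).

For (ii) we use Pisier's theorem in its Gaussian form (Pisier, 1982; 1989, Ch. 2). If $B$ does not contain $\ell_1^N$'s, there is a $K<\infty$ such that

$$E\Big\|\sum_kZ_kE\{Z_k\psi(Z)\}\Big\|^2\le K^2E\|\psi(Z)\|^2$$

for all $p$ and all square-integrable $\psi:\mathbb R^p\to B$. For $\psi\in\Psi_B$ the left-hand side is $\sigma_s^2$, which proves (ii).

For (iii), let $U=Z/|Z|$ and note that $E|U_1|=\rho_p/p$. Partition the unit sphere into Borel sets $C_1,\dots,C_N$ of small diameter. Let $v(z)$ be the $j$th unit vector of $\ell_1^N$ when $z/|z|\in C_j$, and define $x_k=E\{U_kv(Z)\}\in\ell_1^N$. Since $|Z|$ and $U$ are independent, $v/E|Z|$ satisfies (3). Hence

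$$\gamma_{\ell_1^N}\le1/E|Z|.$$

If the partition is fine enough, then for all $z$

$$\|uz\|=\sum_j|E(z^{\rm T}U\,1_{\{U\in C_j\}})|\ge(1-\eta)(\rho_p/p)|z|.$$

In particular, the $x_k$ are linearly independent. Any $\psi\in\Psi_F$ has the form $ug$, with $E\{g(Z)Z^{\rm T}\}=I$. Taking traces gives $\sup|g|\ge p/E|Z|$, so

$$\gamma_F\ge(1-\eta)\rho_p/E|Z|.$$

Embed $\ell_1^N$ in $B$ with distortion $1+\eta$. Enlarging the ambient space cannot increase the minimal sensitivity, so the embedded model has $\gamma_F/\gamma_B\ge\rho_p(1-\eta)/(1+\eta)$. Let $\eta\to0$ and use (i). $\square$

*Proof of Theorem* 5. For $c>0$, clip $(uz)(t)$ to the interval $[-c\sigma(t),c\sigma(t)]$ and divide by ${\rm pr}(|\zeta|\le c)$. The resulting map satisfies (3), by integration by parts, and takes values in $C(T)$ when the $x_k$ do. It is bounded pointwise by $c\sigma(t)/{\rm pr}(|\zeta|\le c)$. Letting $c\to0$ proves both upper bounds. In $C(T)$, the matching lower bound follows from Theorem 4(i), since $\sigma_w\ge\max_t\sigma(t)$.

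In $L^q(T)$, take $y_k=x_k\sigma^{q-2}$, with $y_k=0$ where $\sigma=0$. The numerator of (4) is $\|\sigma\|_q^q$. By Jensen's inequality the denominator is at most $(E|\zeta|^{q'})^{1/q'}\|\sigma\|_q^{q-1}$. This proves the lower bound.

The upper constant is attained when $p=1$, by Theorem 4(i). For the lower constant, rescale $T$ to $[0,1]$ and let the $x_k$ be the indicators of $p$ equal subintervals, so that $\sigma=1$. Put $\nu=E|\zeta|^{q'}$ and $D=\{z:p^{-1}\sum|z_k|^{q'}\le\nu+\eta\}$, and define

$$\psi(z)=\frac{1_D(z)\sum_k{\rm sign}(z_k)|z_k|^{q'-1}x_k}{E\{|Z_1|^{q'}1_D(Z)\}}.$$

By sign and permutation symmetry, $\psi$ satisfies (3). The numerator has norm at most $(\nu+\eta)^{1/q}$, and the denominator tends to $\nu$ as $p\to\infty$. Letting $\eta\to0$ gives the constant $\nu^{-1/q'}$. $\square$
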